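\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\id}{\mathrm{id}}
\newcommand{\gmic}{\texttt{gmic}}
\newcommand{\rlm}{\texttt{rlm\_dpl1\_extreme\_3a}}
\newcommand{\back}{\texttt{drlm\_backward\_3\_slope}}
\newcommand{\limf}{\texttt{drlm\_3\_slope\_limit}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Tilting and shearing extreme functions]{Tilting and shearing extreme functions\\ for the Gomory--Johnson infinite group problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
K\"oppe and Zhou proved that a discontinuous function of Richard, Li and Miller is extreme for the infinite group problem. We show that their theorem is one case of a general construction, which turns an extreme function into explicit new extreme functions for every right-hand side. We also show that extremality of Lipschitz functions is invariant under shears of the graph, and we determine the Lipschitz neighbors of the Gomory mixed-integer cut.
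\end{abstract}

\maketitle

\section{Introduction}

Gomory and Johnson \cite{GJ} proposed the infinite group problem in 1972 as a source of cutting planes for general integer programs. Its single-row version, for a right-hand side $f\in(0,1)$, concerns the functions $y\colon\R\to\Z_+$ of finite support with
\[
  \sum_{r\in\R} r\,y(r)\in f+\Z .
\]
A function $\pi\colon\R\to\R_+$ is \emph{valid} if $\sum_r\pi(r)y(r)\ge1$ for all such $y$. A valid function is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the average of two distinct valid functions. Write
\[
  \Delta\pi(x,y)=\pi(x)+\pi(y)-\pi(x+y).
\]
According to \cite{GJ}, a function $\pi\ge0$ is minimal if and only if it vanishes on $\Z$, is subadditive ($\Delta\pi\ge0$), and is symmetric ($\pi(x)+\pi(f-x)=1$). Such a function has period $1$ and values in $[0,1]$. The minimal functions form a convex set $\Pi_f$, compact under pointwise convergence, whose extreme points are the extreme functions \cite[Section~2.2]{BHK}. Two of them are \emph{neighbors} if the segment joining them is an \emph{edge}, that is, a one-dimensional face of $\Pi_f$. The simplest extreme function is the Gomory mixed-integer cut \gmic,\footnote{Names in typewriter font are those of the compendium \cite{KZ}.} denoted $\gamma_f$, which is affine on $[0,f]$ and on $[f,1]$. The survey \cite{BHK} gives further background.

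\medbreak

K\"oppe and Zhou \cite[Theorem~2.1]{KZ} proved that the function \rlm\ is extreme for $0<f<\frac13$. If its jumps are drawn as vertical segments, its graph over $[f,1]$ is a zigzag with five edges. This zigzag is an affine image of an arc of the graph of \gmic, consisting of two periods and one more ascent.

Our main result (Theorem~\ref{thm:main}) replaces \gmic\ by any extreme function that has finite slope on one side of the origin, two periods by any number $m\ge2$ of periods, and $f<\frac13$ by any $f\in(0,1)$. The input need not be continuous or piecewise linear, and no data need be rational. The theorem identifies exactly which of the resulting functions are minimal and which are extreme, and it has a converse. In Section~\ref{s:zigzag} we evaluate it for \gmic\ and recover the theorem of \cite{KZ}. The bound $m\ge2$ is best possible (Section~\ref{s:failure}). If one does not ask for an explicit formula on $[0,f]$, the slope assumption can be dropped as well (Section~\ref{s:wild}).

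The same methods give two further results. Shearing the graph of a Lipschitz minimal function, in any number of rows, does not affect its extremality (Section~\ref{s:shear}). The Lipschitz neighbors of \gmic\ correspond to extreme dual-feasible functions, and a theorem of K\"oppe and Wang \cite{KW} on these functions holds without its 2-slope hypothesis (Section~\ref{s:dff}).

\section{Extremality of the tilts of an extreme function}
\label{s:main}

Let $L_f$ be the set of $\pi\in\Pi_f$ with $\pi(x)=x/f$ on $[0,f]$. Richard, Li and Miller \cite{RLM} studied piecewise linear members of $L_f$, among them the $\mathrm{DPL}_n$ functions. For fixed breakpoints these form a polytope, whose vertices need not be extreme functions. The function \rlm\ is one such vertex.

The idea of \emph{tilting}, that is, adding a linear function until a new inequality becomes tight, is due to Ar\'aoz, Evans, Gomory and Johnson \cite{AEGJ}. They use it, along with periodic repetition, to pass between facets of finite knapsack and cyclic group polyhedra. The closest result for the infinite problem is the projected sequential merge of Dey and Richard \cite{DR}. It produces functions of the shape considered below, but it starts from a continuous function in $L_e$ and reaches only the right-hand sides $f=e/m$.

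Fix $e\in(0,1)$, an integer $m\ge2$, and $\theta\in\Pi_e$ such that, for some $K$,
\begin{equation}\label{eq:H}
  \theta(-x)\le Kx\qquad\text{for all }x\ge0.
\end{equation}
By subadditivity, $\theta+K\,\id$ is then nondecreasing. Condition \eqref{eq:H} holds for all Lipschitz functions, for all piecewise linear functions that are continuous from the left at $0$, and for the singular function of \cite[Section~5]{KZ}. The side is immaterial, because the \emph{mirror image} $x\mapsto\theta(-x)$ defines an affine bijection $\Pi_e\to\Pi_{1-e}$. We associate with $\theta$ a function $p$ on an interval $[0,b]$ in one of two ways.

\begin{enumerate}[\rm(a)]
\item The \emph{plain profile} is $p=\theta|_{[0,b]}$, where $b=m+e$.
\item Suppose also that $\theta\in L_e$ and that the difference quotients of $\theta$ on $[e,1]$ have supremum less than $1/e$. Then $\theta$ is Lipschitz. For $i\in\Z$, the map $X(x)=x-e\theta(x)$ equals $i$ on $[i,i+e]$, and it is an increasing bi-Lipschitz map of $[i+e,i+1]$ onto $[i,i+1]$. Define $\theta^\circ$ on $\R\setminus\Z$ by $\theta^\circ(X(x))=\theta(x)$. The \emph{collapsed profile} has $b=m$ and
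\[
  p=\theta^\circ\ \text{ on }[0,m]\setminus\Z,\qquad p(i)=i/m\ \text{ for }i=0,\dots,m.
\]
\end{enumerate}

Given $f\in(0,1)$, put
\[
  u(x)=\frac{b(1-x)}{1-f},\qquad \delta=\frac{bf}{1-f}.
\]
For $\sigma>-1/b$, define the \emph{tilt} $\pi_\sigma$, of period $1$, by
\begin{equation}\label{eq:tilt}
\pi_\sigma(x)=
\begin{cases}
  \dfrac xf&\text{if }0\le x\le f,\\[2ex]
  \dfrac1f\Bigl(x-1+\dfrac{p(u(x))+\sigma u(x)}{1+\sigma b}\Bigr)&\text{if }f\le x\le1.
\end{cases}
\end{equation}
Finally, with $\sup\emptyset=-\infty$, let
\begin{equation}\label{eq:sigma}
  \sigma^*=\max\Biggl\{\,\sup_{0\le u<v\le b}\frac{p(u)-p(v)}{v-u},\
  \sup_{\substack{u,v\ge0\\ u+v+\delta\le b}}\frac{p(u)+p(v)-p(u+v+\delta)}{\delta}\Biggr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\theta\in\Pi_e$ satisfy \eqref{eq:H}, let $p$ be a plain or collapsed profile of $\theta$ with $m\ge2$, and let $f\in(0,1)$. Then $-1/b<\sigma^*<\infty$, and the following hold.
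\begin{enumerate}[\rm(i)]
\item The function $\pi_\sigma$ is minimal if and only if $\sigma\ge\sigma^*$.
\item If $\theta$ is extreme, then $\pi_\sigma$ is extreme if and only if $\sigma=\sigma^*$.
\item The segment $[\gamma_f,\pi_{\sigma^*}]$ is an edge of $\Pi_f$ if and only if $\theta$ is extreme.
\end{enumerate}
\end{theorem}

A proof through additive faces and the Interval Lemma, as in \cite{KZ}, is not available, since we assume nothing about the additivities of $\theta$. We compare spaces of perturbations instead. Throughout, $C$ denotes a positive constant that may change from line to line.

For a subadditive function $g$ on $\R$ or on $[0,b]$, let $V(g)$ be the space of locally bounded functions $q$ on the same domain such that $|\Delta q|\le C\Delta g$ for some $C$. Let $W(g)$ be the subspace of those $q$ that also satisfy
\[
  |q(x)-q(y)|\le C\bigl(|g(x)-g(y)|+|x-y|\bigr).
\]
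Both spaces contain the linear combinations of $g$ and $\id$. We call these combinations \emph{trivial}, and we call a space trivial if it contains nothing else. Part (a) of the next lemma is a form of the usual criterion by effective perturbations; see \cite[Section~1.4]{HKZ}.

\begin{lemma}\label{lem:V}
Let $\theta\in\Pi_e$.
\begin{enumerate}[\rm(a)]
\item The function $\theta$ is extreme if and only if $V(\theta)$ is trivial.
\item If \eqref{eq:H} holds, then $W(\theta)=V(\theta)$.
\item For $b\ge2$, restriction is a bijection from $V(\theta)$ onto $V(\theta|_{[0,b]})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q\in V(\theta)$. After subtracting a trivial function, $q(1)=q(e)=0$. As $\Delta q$ vanishes wherever $\Delta\theta$ does, $q$ is periodic and $q(e-x)=-q(x)$. So the functions $\theta\pm q/C$ are bounded, subadditive and symmetric, and they vanish on $\Z$. A bounded subadditive function $\varphi$ on $\R$ is nonnegative, because $k\varphi(x)\ge\varphi(kx)$ for all integers $k\ge1$. Hence $\theta\pm q/C\in\Pi_e$, and in particular $|q|\le C\theta$.

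(a) If $\theta$ is extreme, it follows that $q=0$. Conversely, if $\theta\pm q\in\Pi_e$, then $q\in V(\theta)$ and $q(1)=q(e)=0$. The only trivial function with these values is $0$.

(b) For $x<y$ we have $q(x)-q(y)=q(x-y)-\Delta q(y,x-y)$. Therefore
\[
  |q(x)-q(y)|\le C\bigl(2\theta(x-y)+\theta(y)-\theta(x)\bigr)
  \le C\bigl(2K|x-y|+|\theta(x)-\theta(y)|\bigr).
\]

(c) In both spaces $q(x+1)=q(x)+q(1)$. This rule extends each $q\in V(\theta|_{[0,b]})$ uniquely to $\R$. Then $\Delta q$ and $\Delta\theta$ are $\Z^2$-periodic, and $|\Delta q|\le C\Delta\theta$ holds on $[0,1]^2$ because $b\ge2$.
\end{proof}

Next we describe $L_f$ by monotone functions, a variant of the representation in \cite{RLM}. Let $G$ be the set of nondecreasing functions $g\colon[0,b]\to\R$ with $g(0)=0$ and $g(u)+g(b-u)=1$ that satisfy, for $u,v\ge0$,
\begin{align}
  g(u)+g(v)&\ge g(u+v)&&\text{if }u+v\le b,\label{eq:I}\\
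  g(u)+g(v)&\le g(u+v+\delta)&&\text{if }u+v+\delta\le b.\label{eq:II}
\end{align}

\begin{lemma}\label{lem:G}
The set $L_f$ is a face of $\Pi_f$. The formula
\begin{equation}\label{eq:g}
  g(u(x))=1-x+f\pi(x),\qquad x\in[f,1],
\end{equation}
defines an affine bijection $L_f\to G$ that takes $\gamma_f$ to $\id/b$.
\end{lemma}

\begin{proof}
A bounded additive function on $[0,f]$ is linear. So $L_f$ consists of the $\pi\in\Pi_f$ with $\Delta\pi(x,y)=0$ for $x,y\ge0$, $x+y\le f$, and this is a face.

Let $\pi$ be any function of period $1$ that equals $x/f$ on $[0,f]$, and use \eqref{eq:g} for all $x\in\R$. Then $g=0$ on $[-\delta,0]$ and $g(u+b+\delta)=g(u)+1$. Moreover, $\pi$ is subadditive if and only if $g$ is, and $\pi$ is symmetric if and only if $g(u)+g(b-u)=1$ on $[0,b]$. Assume symmetry. It suffices to test $\Delta g(u,v)\ge0$ for $u,v\in[-\delta,b]$.

The inequalities with one argument in $[-\delta,0]$ say that $g$ is nondecreasing. Now let $u,v\in[0,b]$. For $u+v\le b$ we obtain \eqref{eq:I}. For $b<u+v<b+\delta$ we obtain $g(u)+g(v)\ge1$, which follows from monotonicity and symmetry. For $u+v\ge b+\delta$, put $u'=b-u$ and $v'=b-v$. Then
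\[
  \Delta g(u,v)=g(u'+v'+\delta)-g(u')-g(v'),
\]
and we obtain \eqref{eq:II}. Finally, if $g|_{[0,b]}\in G$, then $\pi$ is bounded and subadditive, hence nonnegative.
\end{proof}

By a \emph{profile} we mean any nonlinear subadditive function $p$ on $[0,b]$ with $p(0)=0$ and $p(u)+p(b-u)=1$, such that $p+K\,\id$ is nondecreasing for some $K$. Formulas \eqref{eq:tilt} and \eqref{eq:sigma} make sense for every profile.

\begin{lemma}\label{lem:edge}
Let $p$ be a profile. Then $-1/b<\sigma^*<\infty$, and $\pi_\sigma$ is minimal if and only if $\sigma\ge\sigma^*$. The functions $\pi_\sigma$ with $\sigma>\sigma^*$ form the relative interior of $[\gamma_f,\pi_{\sigma^*}]$. This segment is an edge of $\Pi_f$ if and only if $W(p)$ is trivial.
\end{lemma}

\begin{proof}
Since $p+K\,\id$ is nondecreasing, $p$ is bounded and $\sigma^*<\infty$. If $\sigma^*\le-1/b$, then $p-\id/b$ would be nondecreasing and zero at both ends, so $p$ would be linear.

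Under \eqref{eq:g}, the function $\pi_\sigma$ corresponds to
\[
  g_\sigma=\frac{p+\sigma\,\id}{1+\sigma b}=\alpha p+(1-\alpha)\frac{\id}{b},\qquad \alpha=\frac1{1+\sigma b}.
\]
It satisfies \eqref{eq:I} and symmetry. It is nondecreasing and satisfies \eqref{eq:II} exactly when $\sigma\ge\sigma^*$. A combination with $\alpha<0$ violates \eqref{eq:I}, because $\Delta p\not\equiv0$. Hence the segment $S=[\id/b,g_{\sigma^*}]$ is the set of all trivial functions in $G$. By Lemma~\ref{lem:G}, it remains to decide when $S$ is a face of $G$.

Suppose that $W(p)$ is trivial, and that $g\in S$ is a proper convex combination of $g^1,g^2\in G$. Then $0\le\Delta g^i\le C\Delta g$, and $0\le g^i(v)-g^i(u)\le C(g(v)-g(u))$ for $u<v$. So $g^i\in W(p)$, and thus $g^i\in S$.

Conversely, suppose that $S$ is a face, and let $q\in W(p)$. We may assume $q(b)=0$, so that $q(0)=0$ and $q(b-u)=-q(u)$. Fix $\sigma>\sigma^*$. For small $\epsilon>0$, the functions $g_\sigma\pm\epsilon q$ satisfy \eqref{eq:I} because $q\in V(p)$. They satisfy \eqref{eq:II} because $q$ is bounded and the slack of $g_\sigma$ there is at least $\alpha(\sigma-\sigma^*)\delta$. For monotonicity, put $r=v-u>0$ and $a=p(v)-p(u)$. Then $a+\sigma r\ge(\sigma-\sigma^*)r$, and so
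\[
  |q(v)-q(u)|\le C(|a|+r)\le C(a+\sigma r)\le C\bigl(g_\sigma(v)-g_\sigma(u)\bigr).
\]
Thus $g_\sigma\pm\epsilon q\in G$ for small $\epsilon$. These functions then lie in $S$, so $q$ is trivial.
\end{proof}

The collapse changes the variable in a nonlinear way and creates jumps. It needs a separate argument.

\begin{lemma}\label{lem:collapse}
A collapsed profile $p$ of $\theta$ is a profile, and $W(p)$ is trivial if and only if $V(\theta)$ is trivial.
\end{lemma}

\begin{proof}
We have $X(x+1)=X(x)+1$ and $X(e-x)=-X(x)$. So $\theta^\circ$ is periodic and $\theta^\circ(u)+\theta^\circ(-u)=1$. It is Lipschitz on $(0,1)$, with limits $\theta^\circ(0^+)=1$ and $\theta^\circ(1^-)=0$. It follows that $p$ is symmetric and jumps only upward, and that $p+C\,\id$ is nondecreasing. For all $x,y$,
\begin{equation}\label{eq:X1}
  X(x+y)=X(x)+X(y)+e\,\Delta\theta(x,y).
\end{equation}
Call $(u,v)$ \emph{generic} if $u,v,u+v\notin\Z$. In this case $u,v,u+v$ have unique preimages $x,y,z$ under $X$, and $X(z)=X(x)+X(y)$ reads
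\begin{equation}\label{eq:X2}
  x+y=z+e\,\Delta\theta^\circ(u,v).
\end{equation}
By \eqref{eq:X1}, $X(x+y)\ge X(z)$. Hence $x+y\ge z$ and $\Delta\theta^\circ(u,v)\ge0$. At a nongeneric pair, $\Delta p$ has the form $i/m$ or $1-i/m$ with $0\le i\le m$. So $p$ is a profile.

Let $Q$ be the space of odd Lipschitz functions on $\R$ of period $1$. Each $q\in Q$ vanishes on $\Z$, and $\Delta q=0$ at all nongeneric pairs. We reduce both spaces to $Q$ and then compare them.

\emph{Step 1. Up to a trivial function, every $q\in W(p)$ is the restriction of a member of $Q$.} The function $q$ is Lipschitz between consecutive integers. Subtract a combination of $p$ and $\id$ so that $q(0^+)=q(1^-)=0$. For $u\notin\Z$ with $u+1<m$, we have $\Delta p(u,1-\epsilon)\to0$ as $\epsilon\downarrow0$. Therefore $q(u+1)=q(u)$. Next, $q(u)+q(m-u)=q(m)$, and letting $u\downarrow0$ gives $q(m)=0$. Since $\Delta p(i,j)=0$ for integers $i,j$, we obtain $q(i)=iq(m)/m=0$. So $q$ is continuous, and its periodic extension lies in $Q$.

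\emph{Step 2. Up to a trivial function, every $\tilde q\in V(\theta)$ equals $q\circ X$ for some $q\in Q$.} Normalize so that $\tilde q(e)=\tilde q(1)=0$. Then $\tilde q$ is periodic, $\tilde q(e-x)=-\tilde q(x)$, and $\tilde q$ is Lipschitz by Lemma~\ref{lem:V}(b). It is additive on $[0,e]$, hence zero there. So it factors through $X$ as claimed.

\emph{Step 3. For $q\in Q$, we have $q|_{[0,m]}\in W(p)$ if and only if $\tilde q=q\circ X\in V(\theta)$.} As $m\ge2$, the first condition means that $|\Delta q|\le C\Delta\theta^\circ$ at all generic pairs in $\R^2$.

Assume this. Given $x,y$, put $u=X(x)$, $v=X(y)$, $d=\Delta\theta(x,y)$, and $w=X(x+y)=u+v+ed$. Then $|\Delta\tilde q(x,y)|\le|\Delta q(u,v)|+Cd$. If $u$ or $v$ is an integer, then $\Delta q(u,v)=0$. If $[u+v,w]$ contains an integer $i$, then
\[
  |\Delta q(u,v)|=|\Delta q(u,v)-\Delta q(u,i-u)|\le Cd.
\]
Otherwise $(u,v)$ is generic and $\theta^\circ$ has no jump on $[u+v,w]$, so that
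\[
  |\Delta q(u,v)|\le C\Delta\theta^\circ(u,v)=C\bigl(d+\theta^\circ(w)-\theta^\circ(u+v)\bigr)\le Cd.
\]
Hence $\tilde q\in V(\theta)$.

Conversely, let $\tilde q\in V(\theta)$. Take a generic pair $(u,v)$, with $x,y,z$ as in \eqref{eq:X2}, and put $d^\circ=\Delta\theta^\circ(u,v)$. Since $\theta$ and $\tilde q$ are Lipschitz,
\begin{align*}
  \Delta\theta(x,y)&=d^\circ+\theta(z)-\theta(x+y)\le Cd^\circ,\\
  |\Delta q(u,v)|&=|\Delta\tilde q(x,y)+\tilde q(x+y)-\tilde q(z)|\le Cd^\circ.
\end{align*}
This proves Step 3.

Finally, let $q\in Q$ be nonzero. Then $q|_{[0,m]}$ is not trivial, since $q(0^+)=q(1^-)=0$. Nor is $q\circ X$, since it is nonzero and vanishes at $e$ and $1$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases $p$ is a profile, and $W(p)$ is trivial if and only if $\theta$ is extreme. For a plain profile this is Lemma~\ref{lem:V}. For a collapsed profile it is Lemma~\ref{lem:collapse} with Lemma~\ref{lem:V}(a). Now Lemma~\ref{lem:edge} gives (i) and (iii). The endpoints of an edge are extreme and its other points are not, which gives (ii).
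\end{proof}

\begin{remark}
Basu, Conforti, Di Summa and Paat \cite{BCDP} constructed continuous extreme functions with any number of slopes. Tilting adds a slope to \emph{every} piecewise linear extreme function that satisfies \eqref{eq:H}, and it preserves the presence of jumps. Indeed, take a plain profile and $\delta\le e$. The mean of $p(u)+p(v)-p(u+v+\delta)$ over $[0,1]^2$ is $\frac12$, so $\sigma^*\ge1/(2\delta)>K$ for small $f$. Then $\pi_{\sigma^*}$ has as many slopes on $[f,1]$ as $\theta$ has, and all of them are less than $1/f$. Its mirror image satisfies \eqref{eq:H}, so the step can be repeated.
\end{remark}

\section{Extremality of the analogues of \rlm\ with any number of pieces}
\label{s:zigzag}

We now take \gmic\ as the input. Let $0\le e<1$ and $b=m+e$, and define $u(x)$ and $\delta$ as before. For $e>0$ let
\[
  P(u)=\lfloor u\rfloor+\min\{1,(u-\lfloor u\rfloor)/e\}.
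\]
For $e=0$ let $P(u)=\lceil u\rceil$ if $u\notin\Z$, and $P(i)=i+i/m$ for $i=0,\dots,m$.

\begin{theorem}\label{thm:zigzag}
Let $m\ge2$ be an integer, and let $e\in[0,1)$, $f\in(0,1)$ and $\eta\ge0$ be real. The periodic function
\[
\pi(x)=
\begin{cases}
  \dfrac xf&\text{if }0\le x\le f,\\[2ex]
  \dfrac{P(u(x))-(m+1-\eta)(1-x)}{(m+1)f+\eta(1-f)}&\text{if }f\le x\le1
\end{cases}
\]
is minimal if and only if $\eta\ge\eta^*$, and extreme if and only if $\eta=\eta^*$, where
\[
\eta^*=
\begin{cases}
  1&\text{if }e=0\text{ and }f<\frac1{m+1},\\
  \min\{1,(1-e-\delta)/e\}&\text{if }e>0\text{ and }f<\frac{1-e}{m+1},\\
  0&\text{if }f\ge\frac{1-e}{m+1}.
\end{cases}
\]
\end{theorem}

\begin{proof}
The function $p=(P-\id)/(1-e)$ is the plain profile of $\gamma_e$ if $e>0$, and the collapsed profile of $\gamma_{1/2}$ if $e=0$. Substitution in \eqref{eq:tilt} gives $\pi=\pi_\sigma$ with $(1-e)\sigma=1+\eta/\delta$. The function $P$ is nondecreasing and has a constant piece. So $\sigma^*$ corresponds to $\eta=\max\{0,\sup D\}$, where
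\[
  D(u,v)=P(u)+P(v)-P(u+v+\delta),\qquad u,v\ge0,\quad u+v+\delta\le b.
\]
By Theorem~\ref{thm:main}, it suffices to show that this number is $\eta^*$. Note that $f<\frac{1-e}{m+1}$ is equivalent to $\delta<1-e$.

Let $e>0$, and consider $D$ on all of $\R^2$. In each variable it is periodic, nondecreasing on $[0,e]$, and nonincreasing on $[e,1]$. Its maximum is therefore $D(e,e)=2-P(2e+\delta)$. This is positive exactly when $\delta<1-e$. In that case it equals $\eta^*$, and $2e+\delta\le b$.

Let $e=0$. If $u,v\in\Z$, then $D(u,v)\le0$, since $P$ is additive on integers. Otherwise $u+v>\lfloor u\rfloor+\lfloor v\rfloor$. The bounds $\lceil w\rceil\le P(w)\le\lfloor w\rfloor+1$ then give $D(u,v)\le1-\lfloor\delta\rfloor$. If $\delta<1$, the value $1$ is attained for small $u,v>0$.
\end{proof}

For $e=0$, $m=2$ and $f<\frac13$, the extreme function equals $\frac{2x}{1+2f}$ on $(f,\frac{1+f}2)$, equals $\frac12$ at $\frac{1+f}2$, and equals $\frac{2x-1}{1+2f}$ on $(\frac{1+f}2,1)$. This is \rlm, so we recover \cite[Theorem~2.1]{KZ}. Taking $e=0$ and $m=2n$ gives an extreme function with $2n+1$ pieces for every $n$. For $e>0$ and $\eta^*>0$ the functions are continuous with three slopes. The case $\eta^*=0$ gives known 2-slope functions and their limits \cite{GJ,DRLM}.

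\section{Failure of the construction with one period}
\label{s:failure}

For $m=1$ and $\eta=1$, the formula in Theorem~\ref{thm:zigzag} describes two functions of Dey, Richard, Li and Miller \cite{DRLM}, namely \back\ for $e>0$ and \limf\ for $e=0$. The conclusion of the theorem does not extend to $m=1$.

Take $e=0$ and $\frac13<f<\frac12$, so that $\frac12<\delta<1$ and $\eta^*=1$. The corresponding function $g\in G$ is $(u+\delta)/(1+2\delta)$ on $(0,1)$. Let $q\ne0$ be Lipschitz and supported in $(1-\delta,\delta)$, with $q(1-u)=-q(u)$. No point of this interval occurs in \eqref{eq:II}. The slack in \eqref{eq:I} is $\delta/(1+2\delta)$ for $u,v>0$ with $u+v<1$, and $\Delta q=0$ at the remaining pairs. Since $g$ has positive slope, $g\pm\epsilon q\in G$ for small $\epsilon$. So the function is not extreme.\footnote{In particular, the range $0<f<\frac12$ quoted for the extremality of \limf\ in \cite[Section~2]{KZ} is too large.}

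\section{A version that removes the assumption of a finite slope}
\label{s:wild}

Condition \eqref{eq:H} is necessary for a tilt of $\theta|_{[0,b]}$ to be minimal, by the monotonicity in Lemma~\ref{lem:G}. It excludes the extreme functions that are discontinuous on both sides of the origin (see \cite{BHK}). These can be used too, once we leave $L_f$.

\begin{theorem}\label{thm:wild}
Let $\theta\in\Pi_e$ be any extreme function, let $b=m+e$ with an integer $m\ge2$, and let $f\in(0,1)$. There are an extreme function $\pi\in\Pi_f$ and a number $t\ge\frac12$ such that
\begin{equation}\label{eq:wild}
  \pi(x)=t\,\theta(u(x))+(1-t)\gamma_f(x)\qquad\text{for }x\in[f,1].
\end{equation}
\end{theorem}

\begin{proof}
Let $F$ be the set of $\pi\in\Pi_f$ that satisfy \eqref{eq:wild} for some real $t$. Note that $\gamma_f(x)=u(x)/b$ on $[f,1]$. Evaluation at the point with $u(x)=1$ shows that $t$ is a continuous affine function of $\pi$ and that $F$ is compact and convex.

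If $\pi\in F$ is a proper convex combination of $\pi^1,\pi^2\in\Pi_f$, then the function $u(x)\mapsto\pi^i(x)$ on $[0,b]$ lies in $V(\theta|_{[0,b]})$. It is trivial by Lemma~\ref{lem:V}(a) and (c), so $\pi^i\in F$. Thus $F$ is a face. By the Krein--Milman theorem, $t$ attains its maximum over $F$ at an extreme function. It remains to find one member of $F$ with $t=\frac12$.

Define $\pi$ by \eqref{eq:wild} with $t=\frac12$, by $\pi=\frac12$ on $(0,f)$, and by periodicity. It is nonnegative and symmetric, and it vanishes on $\Z$. Subadditivity amounts to
\[
  \pi(x)+\pi(y)+\pi(z)\ge1\qquad\text{whenever }x+y+z\equiv f \pmod 1.
\]
Put $\ell=1-f$ and take $x,y,z\in[-\ell,f)$. On $[-\ell,0]$ we have $\pi(x)\ge|x|/(2\ell)$. If at least two of the points are positive, the inequality is clear. If only $x$ is positive, then $|y|+|z|\equiv\ell+x$. Hence $|y|+|z|>\ell$, and the inequality follows. If none is positive, then $|x|+|y|+|z|$ either equals $\ell$ or is at least $1+\ell>2\ell$. In the second case the same lower bound suffices. In the first case the three arguments of $\theta$ add up to $b\equiv e$, and the inequality follows from the validity of $\theta$ and $\gamma_f$.
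\end{proof}

\section{Continuous extreme functions as shears of extreme functions}
\label{s:shear}

The collapse in Section~\ref{s:main} is a horizontal shear of the graph of $\theta$, carried so far that some segments become vertical. A shear that stops earlier is an operation on minimal functions, and it moves the right-hand side. It can also be applied to a function with jumps, which it turns into steep segments. This reverses the passage to discontinuous limits studied in \cite{DRLM}. An analogous invariance is known for intersection cuts: Averkov and Basu \cite{AB} showed that the unique lifting property does not depend on the position of $f$ in a maximal lattice-free set.

In this section we allow $n$ rows. For $f\in\R^n\setminus\Z^n$, the set $\Pi_f$ has the same description, with $\R^n$ and $\Z^n$ in place of $\R$ and $\Z$ \cite[Theorem~2.6]{BHK}. The trivial members of $V(\pi)$ are now the combinations of $\pi$ and linear functions. The proof of Lemma~\ref{lem:V}(a) is unchanged. The proof of (b) shows that if $\pi$ is Lipschitz, then so is every member of $V(\pi)$.

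Call $c\in\R^n$ \emph{admissible} for $\pi\in\Pi_f$ if $\lambda:=\sup_{r>0}\pi(-rc)/r<1$. Then, for each $u\in\R^n$, the function
\[
  h_u(t)=t-\pi(u-tc)
\]
increases at rate at least $1-\lambda$. Let $\pi^c(u)\in[0,1]$ be the point at which it changes sign. In particular,
\[
  \pi^c(Y(x))=\pi(x),\qquad\text{where }Y(x)=x+\pi(x)c.
\]

\begin{theorem}\label{thm:shear}
Let $c$ be admissible for $\pi\in\Pi_f$. Then $\pi^c\in\Pi_{f+c}$.
\begin{enumerate}[\rm(i)]
\item If $\pi$ is Lipschitz, then $\pi^c$ is Lipschitz, and it is extreme if and only if $\pi$ is extreme.
\item If $n=1$ and $c\ne0$, then $\pi^c$ is Lipschitz, and it is extreme if $\pi$ is extreme.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\pi^c$ vanishes on $\Z^n$. It is subadditive because $h_{u+v}(t+t')\ge h_u(t)+h_v(t')$, and symmetric because $h_{f+c-u}(1-t)=-h_u(t)$. Hence $f+c\notin\Z^n$ and $\pi^c\in\Pi_{f+c}$.

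For $r>0$ and $t\ge0$ we have $h_{rc}(r)>0$ and $h_{-rc}(t)\ge t-\lambda(r+t)$. Therefore
\begin{equation}\label{eq:steep}
  \pi^c(rc)\le r,\qquad \pi^c(-rc)\le\frac{\lambda r}{1-\lambda}.
\end{equation}
If $\pi$ has Lipschitz constant $K$, then $h_u(t)\ge(1-\lambda)t-K|u|$ for $t\ge0$. So $\pi^c(u)\le C|u|$ in both cases (i) and (ii), and $\pi^c$ is Lipschitz by subadditivity.

Now let $\pi$ be extreme and $q\in V(\pi^c)$. Then $q$ is Lipschitz. Since $Y(x)+Y(y)=Y(x+y)+\Delta\pi(x,y)c$, every Lipschitz function $\varphi$ satisfies
\[
  \bigl|\Delta(\varphi\circ Y)(x,y)-\Delta\varphi(Y(x),Y(y))\bigr|\le C\Delta\pi(x,y).
\]
Applying this to $\varphi=\pi^c$ and to $\varphi=q$, we find that $q\circ Y\in V(\pi)$. So $q\circ Y$ is trivial. As $x=Y(x)-\pi^c(Y(x))c$, we may subtract a trivial function from $q$ and assume $q\circ Y=0$.

Fix $u$, and put $t=\pi^c(u)$ and $x=u-tc$. Since $h_x$ is monotone, the limits $t_\pm=\lim_{r\downarrow0}\pi(x\pm rc)$ exist. By definition, $\pi^c(x+sc)=s$ holds exactly for $s\in[t_-,t_+]$. In particular, $t$ lies in this interval. The points $x+t_\pm c$ are limits of the points $Y(x\pm rc)$, so $q$ vanishes at both. If $t_-\le s<s+r\le t_+$, then \eqref{eq:steep} forces $\Delta\pi^c(x+sc,rc)=0$. Hence
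\[
  q(x+(s+r)c)-q(x+sc)=q(rc),
\]
which does not depend on $s$. The continuous function $s\mapsto q(x+sc)$ is thus affine on $[t_-,t_+]$, and so it is zero there. We conclude that $q(u)=0$. Hence $\pi^c$ is extreme.

For the converse in (i), note that $h_{rc}(t)\ge t-K|c|(r-t)$ for $0\le t\le r$. So $\pi^c(rc)\le rK|c|/(1+K|c|)$, and $-c$ is admissible for $\pi^c$. The identity $\pi^c\circ Y=\pi$ gives $(\pi^c)^{-c}=\pi$, and the first part applies.
\end{proof}

\begin{remark}
Let $n=1$, and let $\pi$ be a piecewise linear extreme function that is continuous from the right at $0$. Every $c<0$ close to $0$ is admissible. The shear changes a slope $s$ to $s/(1+cs)$ and replaces each jump by a piece of slope $1/c$. So, away from its jumps, $\pi$ is a limit of continuous extreme functions with a fixed number of pieces. For example, the functions \back\ of \cite[Theorem~4.1]{KZ} are the shears of the functions \limf\ with right-hand side at most $\frac13$.
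\end{remark}

\section{The neighbors of \gmic\ and dual-feasible functions}
\label{s:dff}

A \emph{maximal dual-feasible function} (DFF) is a superadditive function $\phi\colon[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(x)+\phi(1-x)=1$ \cite[Theorem~2.1]{ACCR}. It is \emph{extreme} if it is an extreme point of the set of such functions. For $\theta\in\Pi_e$ with $s=\sup_{x>0}\theta(x)/x<\infty$ and for $b=m+e$, consider the maximal DFF
\[
  \phi_\theta(x)=\frac{sbx-\theta(bx)}{sb-1}.
\]
This conversion is due to K\"oppe and Wang \cite[Theorem~2.1]{KW}. They prove that $\phi_\theta$ is extreme when $\theta$ is a continuous 2-slope function and $b>3$.

In the other direction, a Lipschitz maximal DFF $\phi\ne\id$ gives the profile $p=2\,\id-\phi$ on $[0,1]$. We write $T_f\phi$ for its tilt $\pi_{\sigma^*}$.

\begin{theorem}\label{thm:dff}
\leavevmode
\begin{enumerate}[\rm(i)]
\item For $m\ge2$, the function $\phi_\theta$ is extreme if and only if $\theta$ is extreme.
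\item For every $f\in(0,1)$, the Lipschitz neighbors of $\gamma_f$ are the functions $T_f\phi$ and the mirror images of the functions $T_{1-f}\phi$, where $\phi\ne\id$ runs through the Lipschitz extreme DFFs. Each neighbor occurs exactly once.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:dff}
A maximal DFF $\phi\ne\id$ is extreme if and only if $\inf_{x>0}\phi(x)/x=0$ and $V(-\phi)$ is trivial. If $\phi$ is Lipschitz, then so is every member of $V(-\phi)$.
\end{lemma}

\begin{proof}
Let $q\in V(-\phi)$, scaled so that $\phi_\pm=\phi\pm q$ are superadditive. These functions are bounded, so $k\phi_\pm(r)\le\phi_\pm(kr)$ with $k=\lfloor1/r\rfloor$ gives $\phi_\pm(r)\le Cr$. As $\phi_++\phi_-\ge0$, we obtain $|\phi_\pm(r)|\le Cr$. The last claim now follows from $|q(x+r)-q(x)|\le|q(r)|+|\Delta\phi(x,r)|$.

If $\chi$ is superadditive and $|\chi(r)|\le Cr$, then $\chi(x)\ge\lfloor x/r\rfloor\chi(r)-Cr$. Hence
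\[
  a(\chi):=\inf_{x>0}\frac{\chi(x)}x=\lim_{r\downarrow0}\frac{\chi(r)}r .
\]

Let $\phi$ be extreme. We have $a(\phi)<1$ because $\phi\ne\id$. If $a(\phi)>0$, then $\phi$ would be a proper convex combination of $\id$ and another maximal DFF. So $a(\phi)=0$, and $a(\phi_+)+a(\phi_-)=0$. The two functions $\phi_\pm-a(\phi_\pm)\id$ are nonnegative multiples of maximal DFFs, and their sum is $2\phi$. Each is therefore a multiple of $\phi$, and $q$ is trivial.

Conversely, assume the two conditions, and let $\phi=\frac12(\phi^1+\phi^2)$ with maximal DFFs $\phi^i$. Then $\phi^1\in V(-\phi)$, so $\phi^1=\alpha\phi+\beta\,\id$. From $0\le\phi^1\le2\phi$ and $a(\phi)=0$ we obtain $\beta=0$, and then $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dff}]
(i) The choice of $s$ gives $a(\phi_\theta)=0$. Up to a rescaling of the variable, $V(-\phi_\theta)=V(\theta|_{[0,b]})$. Apply Lemmas~\ref{lem:dff} and~\ref{lem:V}.

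(ii) The listed functions are neighbors of $\gamma_f$ by Lemmas~\ref{lem:dff} and~\ref{lem:edge}. Let $\pi$ be any Lipschitz neighbor. Write $\pi-\gamma_f=\psi_1+\psi_2$, where $\psi_1$ is supported on $[0,f]+\Z$ and $\psi_2$ on $[f,1]+\Z$. Take $b=1$ and define $p(u(x))=\pi(x)$ for $x\in[f,1]$. Then $p$ is linear or a profile, and its tilts have the form $\gamma_f+\epsilon\psi_2$. By Lemma~\ref{lem:edge}, this function is minimal for small $\epsilon>0$. Passing to mirror images shows the same for $\gamma_f+\epsilon\psi_1$.

The average of these two functions lies on the edge $[\gamma_f,\pi]$. So both $\psi_i$ are multiples of $\psi_1+\psi_2$, and exactly one of them vanishes. After taking mirror images if necessary, $\psi_1=0$. Then $\pi$ is a tilt of $p$. By Lemma~\ref{lem:edge}, it equals $\pi_{\sigma^*}$ and $W(p)$ is trivial.

Put $\rho=\sup_{u>0}p(u)/u>1$ and $\phi=(\rho\,\id-p)/(\rho-1)$. This is a Lipschitz maximal DFF with $a(\phi)=0$. By Lemma~\ref{lem:dff}, $V(-\phi)=W(p)$ and $\phi$ is extreme. As $\id-\phi$ is a positive multiple of $p-\id$, we have $\pi=T_f\phi$. Finally, $\pi$ determines $\id-\phi$ up to a positive factor, and the condition $a(\phi)=0$ fixes this factor.
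\end{proof}

\begin{openquestion}
The collapsed profile requires that $[0,e]$ be the only steepest ascent of $\theta$ in a period. Is there a criterion like Theorem~\ref{thm:main}(iii) when several segments per period, or a Cantor set, become vertical at once?
\end{openquestion}

\end{document}
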